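# Tight worst-case bounds on subexponential formulations for single-period lot-sizing and scheduling with small sequence-dependent setups

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how far the time-flow formulation and the star inequalities of Lee & Lee (2023) can be strengthened in the worst case. We consider the single-period set with $I$ items and capacity $K$, and assume that the largest total setup time of a sequence is $\sigma K$ for a fixed $\sigma<1$. A formulation is measured by the largest factor by which it overstates production when the exact sequencing polytope is added to it for free. Without individual lot-size bounds, the time-flow formulation has factor $(1+o(1))I/(2(1-\sigma))$. We prove that, for every such setup matrix, no linear formulation of size $2^{o(I)}$ has a smaller leading constant. A recent preprint on the matching polytope extends this to semidefinite formulations. We also find the optimal constant when all items have a common lot-size bound $u$, with $K/u$ fixed. The known star inequalities attain it for all such setup matrices exactly when $K/u$ is an integer or at most two. A new formulation of size $O(I^2)$ attains it for every fixed $K/u$.

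*Keywords:* Production, Lot-sizing and scheduling, Sequence-dependent setup, Extended formulation, Lower bound

## 1. Introduction

### 1.1. Problem description

The lot-sizing and scheduling problem with sequence-dependent setups (LSP-SQ) asks which items to produce in each period, in what order, and in what amounts. A formulation must describe the possible sequences, and it must link the production amounts to them.

Lee & Lee (2023) addressed the second task. From the single-period substructure they derived the S-STAR and U-STAR inequalities, together with a time-flow formulation (TF2) of quadratic size. On their multi-period instances without individual lot-size bounds, (TF2) reached on average 99.95% of the bound given by the single-period convex hull. This leaves open how strong these formulations are in the worst case, and whether other formulations of moderate size are stronger.

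A small exact formulation cannot be expected, since the sequencing part contains the traveling salesman problem. That observation says nothing about the link to production. We therefore give every formulation the complete sequencing polytope at no cost. Its *production factor* is the smallest number by which its production amounts must be divided to make them achievable by a mixture of feasible schedules with the same setup variables.

Let $\sigma K$ be the largest total setup time of a sequence, and suppose that $\sigma<1$. Our contributions are the following.

1. For arbitrary lot-size bounds, (TF2) has production factor at most $(I+3)/(2(1-\sigma))$ (Proposition 3.1).

2. Suppose that all items have the same lot-size bound $u\le K$, and put
$$k=\lfloor K/u\rfloor,\qquad \kappa=\max\Big\{\frac{ku}{(k+1)K},\ \frac1{k+2}\Big\}.\tag{1}$$
For fixed $\sigma$ and $K/u$, and for every setup matrix with this $\sigma$, all formulations of size $2^{o(I)}$ have factor at least $(1-o(1))\kappa I/(1-\sigma)$. This is the main result (Proposition 4.4). When $u=K$ we have $\kappa=1/2$, so (TF2) is asymptotically optimal.

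3. In the same setting, one additional flow gives a formulation of size $O(I^2)$ that matches the lower bound. The inequalities of Lee & Lee match it when $K/u$ is an integer or at most two (Proposition 3.3). For every other ratio they miss the optimal constant, already with uniform setup times (Proposition 3.4).

Table 1 summarizes the simplest case. Some restriction on setups is necessary: with $\sigma\ge1$, there are instances on which every finite factor requires exponential size (Corollary 4.6).

**Table 1:** Production factors when $u_i=K$ for all items and $\sigma=o(1)$

| Formulation | Size | Production factor |
|---|---|---|
| Single-commodity flow | $O(I^2)$ | at least $I-1$ |
| Time flow (TF2) | $O(I^2)$ | $(1+o(1))\,I/2$ |
| Any formulation | $2^{o(I)}$ | at least $(1-o(1))\,I/2$ |
| Convex hull | $2^{\Theta(I)}$ | $1$ |

### 1.2. Literature review

The closest work is Lee & Lee (2023), which gives facet conditions, separation algorithms and dominance relations. Their S-STAR inequality is related to the multistar inequalities for vehicle routing (Gouveia, 1995; Letchford et al., 2002). In inventory routing, the disjoint route inequalities of Avella et al. (2018) bound delivered quantities by arc weights that cover what each route can deliver. The inequality in Section 3.2 is valid by that same principle, and its coefficients come from the rounding used in residual capacity inequalities (Magnanti et al., 1993). Our contribution there is the proof of its worst-case optimality.

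Lower bounds for extended formulations originate with Yannakakis (1991), who also embedded matchings into tours. Fiorini et al. (2015) and Rothvoss (2017) proved that the traveling salesman polytope has no polynomial-size formulation. Those bounds do not apply directly here, because the sequencing polytope is free. Avis & Tiwary (2015) studied a related notion of size, in which a designated family of inequalities is not counted.

Our proof uses the theorem of Braun & Pokutta (2015) on approximating the matching polytope. Its semidefinite analogue appears in a preprint of OpenAI (2026), and only our statements about semidefinite formulations depend on that preprint. The paired items in our construction resemble the exclusive-or gadgets of Hamiltonicity reductions (Garey et al., 1976). The production factor adapts the worst-case comparison of valid inequalities of Goemans (1995). To our knowledge, no earlier lower bound for LSP-SQ applies to all formulations while leaving the sequencing polytope free.

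### 1.3. Mathematical formulation

Let $\mathcal I=\{1,\dots,I\}$ be the items. We use the complete digraph on $\mathcal I\cup\{0\}$, where node $0$ marks the start and end of the period. The data are a capacity $K$, lot-size bounds $0<u_i\le K$, and setup times $st_{ij}\ge0$, which are zero on arcs at node $0$. For $S\subseteq\mathcal I$, the arcs entering, leaving and inside $S$ are denoted by $\delta^-(S)$, $\delta^+(S)$ and $E(S)$. We write $x(S)=\sum_{i\in S}x_i$, and similarly for other vectors.

A *sequence* $P$ is a nonempty ordered list of distinct items, regarded as a cycle through $0$. Its node and arc incidence vector is $\chi^P=(y^P,z^P)$, and its total setup time is $st(P)$. It is *feasible* if $st(P)\le K$. Define
$$\mathcal X=\{(x,\chi^P):\ P\text{ is a sequence},\ 0\le x_i\le u_iy^P_i\ \ \forall i,\ \ x(\mathcal I)+st(P)\le K\}.$$
This is the single-period set of Lee & Lee with the shortage and surplus variables projected out. We also put
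$$\mathcal Z=\operatorname{conv}\{\chi^P: P\text{ is feasible}\},\qquad \sigma=\max_P st(P)/K,$$
where the maximum is over all sequences.

The basic linear constraints are
$$x(\mathcal I)+\sum_{(i,j)}st_{ij}z_{ij}\le K,\qquad 0\le x_i\le u_iy_i\quad\forall i\in\mathcal I,\tag{2a}$$
$$\sum_i z_{0i}=1,\qquad z\ge0,\qquad z(\delta^-(i))=z(\delta^+(i))=y_i\le1\quad\forall i\in\mathcal I.\tag{2b}$$
The formulation (TF2) adds arc variables $w$ with $st_{ij}z_{ij}\le w_{ij}\le Kz_{ij}$, $w_{0i}=Kz_{0i}$, and
$$\sum_j(w_{ji}-st_{ji}z_{ji})-x_i=\sum_jw_{ij}\qquad\forall i\in\mathcal I .$$
Summing these equations over $S$ and using the bounds gives the S-STAR inequality
$$x(S)+\sum_{(i,j):\,\{i,j\}\cap S\neq\emptyset}st_{ij}z_{ij}\le Kz(\delta^-(S)).\tag{3}$$
The U-STAR inequality is
$$x(S)\le\sum_{(i,j)\in E(S)}\min\{K-st_{ij}-u_i,\,u_j\}z_{ij}+\sum_{(i,j)\in\delta^-(S)}u_jz_{ij}.\tag{4}$$
The formulation (ALL) consists of (2), all inequalities (3) and (4), and the subtour constraints $z(\delta^-(S))\ge y_i$ for $i\in S\subseteq\mathcal I$. These names always refer to the linear relaxations.

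Section 2 defines the production factor. Section 3 analyzes the star inequalities, and Section 4 proves the general lower bound. Section 5 concludes.

## 2. Strength of Single-period Formulations

A *relaxation* is a convex set $\mathcal Q\supseteq\mathcal X$. A *linear formulation of size $n$* represents it as the projection of a set given by linear equations and $n$ linear inequalities. A *semidefinite formulation of size $n$* uses a linear matrix inequality of order $n$ instead. The formulation may depend on the instance in any way.

Let $\mathcal Q^+=\{(x,y,z)\in\mathcal Q: x\ge0,\ (y,z)\in\mathcal Z\}$. The *production factor* of $\mathcal Q$ is
$$\alpha(\mathcal Q)=\inf\{\alpha\ge1:\ (x/\alpha,y,z)\in\operatorname{conv}(\mathcal X)\ \text{ for all }(x,y,z)\in\mathcal Q^+\},$$
with $\inf\emptyset=\infty$. The constraints describing $\mathcal Z$ do not count toward the size.

### 2.1. Basic properties

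The factor can also be read in terms of objective values or valid inequalities. Below, $\ell$ denotes an affine function of $(y,z)$.

**Proposition 2.1.** *For $\alpha\ge1$, the following are equivalent.*

(a) *$\alpha(\mathcal Q)\le\alpha$.*

(b) *For all $p\ge0$ and all $\ell$, $\ \sup_{\mathcal Q^+}(p\cdot x-\ell)\le\max_{\mathcal X}(\alpha\, p\cdot x-\ell)$.*

(c) *Whenever $p\ge0$ and $p\cdot x\le\ell$ is valid for $\mathcal X$, the inequality $p\cdot x\le\alpha\ell$ holds on $\mathcal Q^+$.*

*Proof.* Evaluating the second objective at $(x/\alpha,y,z)$ shows that (a) implies (b). Applying (b) to $\alpha\ell$ gives (c).

If (a) fails, some valid inequality $p\cdot x\le\ell$ is violated by $(x/\alpha,y,z)$ for a point $(x,y,z)\in\mathcal Q^+$. Replace the negative entries of $p$ by zero. The inequality stays valid, since $\mathcal X$ is closed under setting production amounts to zero. It stays violated, since $x\ge0$. Thus (c) fails. □

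The next proposition is the source of our upper bounds.

**Proposition 2.2.** *Let $\sigma<1$, and let $(y,z)=\sum_P\lambda_P\chi^P$ be a convex combination. Suppose that $x\ge0$, $\beta>0$, and*
$$x(S)\le\beta\sum_P\lambda_P\min\{u(S\cap P),K\}\qquad\forall S\subseteq\mathcal I .$$
*Then $((1-\sigma)x/\beta,\,y,z)\in\operatorname{conv}(\mathcal X)$.*

*Proof.* Put $x'=(1-\sigma)x/\beta$. Build a network with an arc of capacity $\lambda_P(K-st(P))$ from a source to each $P$, an arc of capacity $\lambda_Pu_i$ from $P$ to each $i\in P$, and an arc of capacity $x'_i$ from each item $i$ to a sink. A cut whose sink side contains exactly the items in $S$ has capacity at least
$$x'(\mathcal I\setminus S)+\sum_P\lambda_P\min\{u(S\cap P),K-st(P)\}\ \ge\ x'(\mathcal I).$$
Hence some flow saturates all sink arcs. For $\lambda_P>0$, the flow leaving $P$, divided by $\lambda_P$, is a feasible production vector for $P$. These vectors average to $x'$. □

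We record two reference points for later comparison.

**Proposition 2.3.** *Let $I\ge2$, $\sigma<1$, and $u_i=K$ for all $i$.*

(a) *Any formulation in which $x$ occurs only in (2a) has production factor at least $I-1$.*

(b) *$\operatorname{conv}(\mathcal X)$ has a linear formulation of size $O(I^32^I)$.*

*Proof.* (a) Give weight $1/I$ to the sequence $(1,\dots,I-1)$ and the remaining weight to $(I)$. Set $x_i=K/I$ for $i<I$ and $x_I=0$. This satisfies (2a). The support of $z$ contains no other sequence, so at most $K/I$ units of items $1,\dots,I-1$ can be produced in total.

(b) The polytope $\mathcal Z$ is a linear image of the path polytope of the acyclic network of Held & Karp (1962), which has $O(I^22^I)$ arcs. The hull of $\mathcal X$ is generated by the points $(0,\chi^P)$ and $((K-st(P))e_i,\chi^P)$ with $i\in P$, where $e_i$ is a unit vector. It is therefore the convex hull of affine images of $\mathcal Z$ and of its $I$ faces $y_i=1$. Apply the disjunctive formulation of Balas (1998). □

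Part (a) covers the formulations (SCF1), (SCF2), (MCF1) and (GSEC) compared by Lee & Lee (2023).

## 3. Valid Inequalities

### 3.1. S-STAR inequality

A *run* of $S$ in $P$ is a maximal stretch of consecutive items of $P$ that belong to $S$. The number of runs is $r_P(S)=z^P(\delta^-(S))$. Consecutive runs are separated by items outside $S$, so
$$r_P(S)\le|S\cap P|,\qquad r_P(S)+|S\cap P|\le I+1.\tag{5}$$

**Proposition 3.1.** *If $\sigma<1$, then (TF2) and (ALL) have production factor at most $(I+3)/(2(1-\sigma))$.*

*Proof.* Take a point of either relaxation with $(y,z)=\sum_P\lambda_P\chi^P\in\mathcal Z$. Put $\theta=2/(I+3)$. Given $S$, let $S_1=\{i\in S:u_i\ge\theta K\}$ and $S_2=S\setminus S_1$. Applying (3) to $S_1$ and (2a) to $S_2$ gives
$$x(S)\le\sum_P\lambda_Pg_P,\qquad g_P=Kr_P(S_1)+u(S_2\cap P).$$
By the definition of $S_1$, we have $g_P\le u(S\cap P)/\theta$. By (5), $r=r_P(S_1)$ is at most $(I+1)/2$, and hence
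$$g_P\le K\big(r+\theta(I-r)\big)\le K\Big(\frac{I+1}2+\theta\,\frac{I-1}2\Big)\le K/\theta .$$
Proposition 2.2 applies with $\beta=1/\theta$. □

### 3.2. Rounded star inequality

For the rest of this section, let $u_i=u$ for all $i$. With $k$ as in (1), put $\rho=K-ku$ and $\eta=k(u-\rho)$. The *rounded star inequality* is
$$x(S)\le\rho\,y(S)+\eta\,z(\delta^-(S))\qquad\forall S\subseteq\mathcal I.\tag{6}$$

**Proposition 3.2.** *The inequalities (6) are valid for $\mathcal X$. For $z\ge0$, they all hold if and only if there is an arc vector $w'$ with*
$$0\le w'\le\eta z,\qquad x_i\le\rho y_i+w'(\delta^-(i))-w'(\delta^+(i))\quad\forall i\in\mathcal I.\tag{7}$$

*Proof.* A run of length $j$ produces at most $\min\{ju,K\}$ and contributes $\rho j+\eta$ to the right side of (6). For $j\le k$, we have $\rho j+\eta-ju=(k-j)(u-\rho)\ge0$. For $j\ge k+1$, we have $\rho j+\eta-K=\rho(j-k-1)\ge0$. This proves validity.

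The equivalence is the flow feasibility theorem of Gale (1957), with capacities $\eta z$, demands $x_i-\rho y_i$, and unlimited supply at node $0$. □

Adding (7) to (TF2) gives the *rounded flow formulation* (RF), which has size $O(I^2)$.

**Proposition 3.3.** *Let $\sigma<1$ and $u_i=u$ for all $i$. Then*
$$\alpha(\mathrm{RF})\le\frac{\max\{2,\kappa(I+1)\}}{1-\sigma}.$$
*The same bound holds for (TF2) if $K/u$ is an integer, and for (ALL) if $K/u$ is an integer or at most two.*

*Proof.* By (2a), (6) and (3), the inequality $x(S)\le a\,y(S)+b\,z(\delta^-(S))$ holds on (RF) for each of
$$(a,b)=(u,0),\qquad(\rho,\eta),\qquad(0,K).$$
The first two pairs satisfy $ak+b=ku$, and the last two satisfy $a(k+1)+b=K$. If $\rho\le\eta$, a convex combination of the first two has $a=b=ku/(k+1)$. Otherwise, a convex combination of the last two has $a=b=K/(k+2)$. In either case, for $(y,z)=\sum_P\lambda_P\chi^P$,
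$$x(S)\le\sum_P\lambda_P\,\kappa K\big(|S\cap P|+r_P(S)\big).$$
By (5) and $\kappa K\le u$, the coefficient of $\lambda_P$ is at most both $\kappa K(I+1)$ and $2u|S\cap P|$. Proposition 2.2 gives the bound.

If $K/u$ is an integer, then $(\rho,\eta)=(0,K)$, and (3) implies (6). If $K/u<2$, then $(\rho,\eta)=(K-u,2u-K)$. Now (4) gives $x(S)\le(K-u)z(E(S))+u\,z(\delta^-(S))$. This is (6), because $y(S)=z(E(S))+z(\delta^-(S))$. □

For all remaining ratios, the known inequalities are asymptotically weaker than (RF).

**Proposition 3.4.** *Fix a noninteger $\gamma=K/u>2$ and $\sigma\in[0,1)$. Let all setup times between items equal $\sigma K/(I-1)$. As $I\to\infty$,*
$$\alpha(\mathrm{ALL})\ge(1-o(1))\frac{I}{(\gamma+1)(1-\sigma)},$$
*and $1/(\gamma+1)>\kappa$.*

*Proof.* See Appendix A. □

For example, when $K/u=8/3$, rounding lowers the leading constant from at least $3/11$ to $1/4$.

## 4. Lower Bounds for Extended Formulations

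We construct setup vectors with two possible explanations. In one, a single long sequence visits $m$ blocks of items, and all blocks share its capacity. In the other, $m$ short sequences visit one block each, so each block has a full capacity of its own.

The second explanation requires a sequence that encodes the empty matching. It is available when an encoded vector lies slightly inside the matching polytope, and impossible when that vector makes a degree or odd-set inequality tight. The setup vector belongs to $\mathcal Z$ in both cases, so the free sequencing constraints cannot distinguish them.

### 4.1. The matching polytope

Let $\mathcal M_q$ be the convex hull of all matchings, including the empty one, in the complete graph on $\{1,\dots,2q\}$. Consider the matrix whose rows are odd vertex sets $O$, whose columns are perfect matchings $M$, and whose entries are $|M\cap\delta(O)|-\frac12$. Here $\delta(O)$ is the set of edges with exactly one end in $O$. We use two results:

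- Its nonnegative rank is $2^{\Omega(q)}$ (Braun & Pokutta, 2015, Theorems 2.8 and 3.1 of the arXiv version).
- Its positive semidefinite rank is $2^{\Omega(q)}$ (OpenAI, 2026, main theorem).

**Lemma 4.1.** *There are constants $\nu>0$ and $q_0\ge2$ with the following property. If $q\ge q_0$ and $\mathcal M_q\subseteq R\subseteq(1+\frac1{4q})\mathcal M_q$, then every linear or semidefinite formulation of $R$ has size greater than $2^{\nu q}+4q^2$.*

*Proof.* For $\mu\in R$ and odd $O$, the total weight of the edges inside $O$ is at most $(1+\frac1{4q})\frac{|O|-1}2\le\frac{|O|-1}2+\frac14$. At a perfect matching, the slack of this last bound is half the matrix entry above. A formulation of size $n$ factorizes this slack matrix with size at most $n+1$ (Braun et al., 2015; Fawzi et al., 2015). The two rank bounds give the claim. □

### 4.2. Construction

Let $q,m\ge1$. Choose distinct items for two roles:

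- The *gadget* has $7q+1$ items: $h_0,\dots,h_q$, pairs $\{c_s,d_s\}$ for $1\le s\le q$, and pairs $\{a_l,b_l\}$ for $1\le l\le2q$.
- The *chain* is a list $(v_0,T_1,v_1,\dots,T_m,v_m)$, where each $v_t$ is an item and each *block* $T_t$ is a nonempty list of items.

Let $S$ be the set of items in the blocks. Put
$$U=(d_1,c_1,d_2,c_2,\dots,d_q,c_q),\qquad W=(h_0,h_1,\dots,h_q).$$
Define the sequences
$$\begin{aligned}
A&=(U,v_0,T_1,v_1,\dots,T_m,v_m),\\
N_t&=(v_t,W)&&(0\le t\le m),\\
B_t&=(v_{t-1},T_t,v_t,W)&&(1\le t\le m),\\
B_0&=(U,v_0,W),\qquad B_{m+1}=(v_m).
\end{aligned}$$
They satisfy
$$\chi^A+\sum_{t=0}^m\chi^{N_t}=\sum_{t=0}^{m+1}\chi^{B_t}.\tag{8}$$
Indeed, each side uses once every arc of $A$, every arc $(0,v_t)$, and every arc $(v_t,h_0)$. Each side uses the arcs of $W$ and $(h_q,0)$ exactly $m+1$ times.

Matchings are encoded by modifying $W$. Take a matching $M$ and an injection $\psi:M\to\{1,\dots,q\}$. For each edge $e=\{l,l'\}\in M$, with $l<l'$ and $s=\psi(e)$, insert
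$$(c_s,d_s,a_l,b_l,b_{l'},a_{l'})$$
between $h_{s-1}$ and $h_s$. We call the resulting list a *tail*. No item is repeated in it. Any tail can replace $W$ in $N_0,\dots,N_m$ and in $B_1,\dots,B_m$.

We assume in this subsection that all the sequences above, including these variants, are feasible. For $1\le t\le m$, fix a production vector $x^t$ that is supported on $T_t$ and is feasible for $B_t$ with every tail.

Let $\Delta_{e,s}$ be the change in the incidence vector caused by inserting edge $e$ at position $s$. For an edge vector $\mu$, define
$$\Delta(\mu)=\frac1q\sum_e\sum_{s=1}^q\mu_e\Delta_{e,s}.$$
Insertions at different positions have additive effects. If $M$ is a random matching with mean $\mu\in\mathcal M_q$ and $\psi$ is a uniformly random injection, their expected total effect is therefore $\Delta(\mu)$. Put
$$\zeta(\mu)=\frac1{m+2}\Big(\chi^A+\sum_{t=0}^m\big(\chi^{N_t}+\Delta(\mu)\big)\Big),\qquad \bar x=\frac1{m+2}\sum_{t=1}^mx^t .$$
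For every $\mu\in\mathcal M_q$, we have
$$\zeta(\mu)\in\mathcal Z,\qquad\Big(\bar x,\ \zeta\big(\tfrac m{m+1}\mu\big)\Big)\in\operatorname{conv}(\mathcal X).\tag{9}$$
The first statement follows by giving random tails to $N_0,\dots,N_m$. The second follows from (8) by giving random tails and the production vectors $x^t$ to $B_1,\dots,B_m$.

**Proposition 4.2.** *Let $\mu\in\mathcal M_q$ satisfy $\pi\cdot\mu=1$, where $\pi\cdot\mu'\le1$ for all $\mu'\in\mathcal M_q$. Then every $x$ with $(x,\zeta(\mu))\in\operatorname{conv}(\mathcal X)$ satisfies*
$$x(S)\le\frac{K-st(A)}{m+2}.$$

*Proof.* Write $(\bar y,\bar z)=\zeta(\mu)=\sum_P\lambda_P\chi^P$ as any convex combination with positive weights. We show that $\lambda_A=1/(m+2)$ and that no other sequence in the combination meets $S$.

Each $P$ uses only arcs in the support of $\bar z$. Apart from arcs within pairs, these are among:

- the arcs $(0,d_1)$, $(c_s,d_{s+1})$ and $(c_q,v_0)$;
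- the chain arcs and the arcs $(0,v_t)$, $(v_t,h_0)$ and $(v_m,0)$;
- the arcs $(h_{s-1},h_s)$, $(h_{s-1},c_s)$, $(d_s,a_l)$, $(b_l,b_{l'})$ with $l<l'$, $(a_l,h_s)$ and $(h_q,0)$.

For each pair $\{i,j\}$ of the gadget, every sequence satisfies $z_{ij}+z_{ji}\le y_i$ and $z_{ij}+z_{ji}\le y_j$. Both are tight at $\zeta(\mu)$, and hence at each $P$. Thus, if $P$ contains one item of a pair, it contains both consecutively. We call this the *pair rule*.

Let $M(P)$ consist of the edges $\{l,l'\}$ for which $P$ uses $(b_l,b_{l'})$. By the pair rule, one of the two neighbors of $b_l$ in $P$ is $a_l$. Hence $M(P)$ is a matching, and $\pi(M(P))\le1$. Since $\bar z_{b_lb_{l'}}=\frac{m+1}{m+2}\mu_{\{l,l'\}}$ for $l<l'$,
$$\sum_P\lambda_P\,\pi(M(P))=\frac{m+1}{m+2}.\tag{10}$$

*Sequences starting with $d_1$.* The pair rule and the arc list force such a sequence to begin with $(U,v_0)$. Suppose that it used an arc $(b_l,b_{l'})$. Then $a_l$ would directly precede $b_l$, and some $d_s$ would directly precede $a_l$. But every $d_s$ is followed by $c_s$. Hence $M(P)=\emptyset$.

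*Sequences ending with $v_m$.* Trace such a sequence backward. It follows the chain until it reaches node $0$, or until it reaches $c_q$ from $v_0$. In the latter case, the pair rule and the arc list force the preceding items to be $d_q,c_{q-1},d_{q-1},\dots,c_1,d_1$. The sequence is therefore either $A$ or a final segment of the chain. Again $M(P)=\emptyset$.

The sequences ending with $v_m$ have total weight $\bar z_{v_m0}=1/(m+2)$ and contribute nothing to (10). All other sequences must therefore have $\pi(M(P))=1$, and in particular $M(P)\ne\emptyset$. So every sequence starting with $d_1$ ends with $v_m$, and equals $A$.

It follows that $\lambda_A=\bar z_{0d_1}=1/(m+2)$. Since $\bar y_i=1/(m+2)$ for all $i\in S$, no other sequence meets $S$. Production on $A$ is at most $K-st(A)$, which proves the bound. □

**Proposition 4.3.** *Let $q\ge q_0$ and $m\ge4q$. Suppose that a relaxation $\mathcal Q$ has a linear or semidefinite formulation of size at most $2^{\nu q}$. Then $(\bar x,\zeta(\mu))\in\mathcal Q^+$ for some $\mu$ satisfying the hypothesis of Proposition 4.2.*

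*Proof.* Define
$$R=\big\{\mu:\ 0\le\mu\le1,\ \ (\bar x,\zeta(\tfrac m{m+1}\mu))\in\mathcal Q\big\}.$$
Since $\zeta$ is affine, $R$ has a formulation of size at most $2^{\nu q}+4q^2$. By (9), it contains $\mathcal M_q$. Lemma 4.1 and $m\ge4q$ give a point $\mu'\in R$ outside $(1+1/m)\mathcal M_q$.

The polytope $\mathcal M_q$ is described by nonnegativity and finitely many inequalities $\pi\cdot\mu\le1$ (Edmonds, 1965). Let $\beta>1+1/m$ be the largest of the values $\pi\cdot\mu'$, and put $\mu=\mu'/\beta$. Then $\mu\in\mathcal M_q$, and one of these inequalities is tight at $\mu$.

The point $(1+1/m)\mu$ lies on the segment from $0$ to $\mu'$, so it belongs to $R$. This means $(\bar x,\zeta(\mu))\in\mathcal Q$. Finally, $\zeta(\mu)\in\mathcal Z$ by (9). □

### 4.3. The optimal production factor

We now place the construction in an arbitrary instance. The chain follows a sequence of maximum setup time, and the gadget occupies a short stretch of it with small setup times.

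**Proposition 4.4 (main result).** *There are absolute constants $\nu_1,C>0$ with the following property. Consider any instance with $\sigma<1$ and $u_i=u$ for all $i$. Let $0<\varepsilon<1$ and $\varepsilon\kappa I\ge C$. If a relaxation $\mathcal Q$ has a linear or semidefinite formulation of size at most $2^{\nu_1\varepsilon\kappa I}$, then*
$$\alpha(\mathcal Q)\ \ge\ \frac{(1-\varepsilon)\,\kappa I}{1-\sigma+\varepsilon}.$$
*The bound is witnessed by a point of $\mathcal Q^+$ with total production at least $(1-\varepsilon)ku$.*

*Proof.* **Parameters.** Take $C=100q_0$, with $q_0$ an integer, and $\nu_1=\nu/200$. Put $q=\lfloor\varepsilon\kappa I/100\rfloor$. Then $q\ge q_0$, and the formulation has size at most $2^{\nu q}$.

By (1), there is $j\in\{k,k+1\}$ such that
$$\varphi:=\min\{ju,K\}=\kappa K(j+1).$$
We have $K/2\le ku\le\varphi\le K$ and $\kappa\le1/2$. Put $g=7q+1$ and $n=\lfloor I/g\rfloor$. Then
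$$g\le\varepsilon I/25,\qquad n\ge24/\varepsilon,\qquad I/g\le2n .$$

**Choice of the gadget.** Since setup times are nonnegative, some sequence $P^*$ containing all items has $st(P^*)=\sigma K$. Choose $n$ disjoint stretches of $g$ consecutive items of $P^*$. For each stretch $G$, define:

- $\omega_1(G)$, the largest setup time of a sequence contained in $G$;
- $\omega_2(G)$, the total setup time of the arcs of $P^*$ entering or leaving $G$;
- $\omega_3(G)=\frac1I\sum_{h\in G}\sum_{i\ne h}st_{ih}$.

Concatenating sequences from different stretches shows that $\sum_G\omega_1(G)\le K$. Each arc of $P^*$ is counted at most twice, so $\sum_G\omega_2(G)\le2K$. A uniformly random order of all items uses each arc between items with probability $1/I$, so $\sum_G\omega_3(G)\le K$. Some stretch $G$ therefore satisfies
$$\omega_1(G)+\omega_2(G)+\omega_3(G)\le4K/n\le\varepsilon K/6 .$$
Use $G$ as the gadget. By averaging, we can choose $h_0\in G$ with
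$$\sum_{i\ne h_0}st_{ih_0}\le(I/g)\,\omega_3(G)\le8K.$$
Assign the other gadget roles arbitrarily.

**Choice of the chain.** Delete $G$ from $P^*$ and use the remaining list as the chain. Take $m=\lfloor(I-g-1)/(j+1)\rfloor$ blocks of $j$ items, and put any leftover items in the last block. Then
$$m\varphi\ge\kappa K(I-g)-\varphi\ge(1-\varepsilon/25)\kappa IK-K.\tag{11}$$
Since $\varphi\le K$, this gives $m\ge\kappa I/2$. In particular, $m\ge4q$ and $\varepsilon m\ge50$.

All sequences are feasible because $\sigma<1$. Deleting $G$ reduces the setup time by at most $\omega_1(G)+\omega_2(G)$, so
$$K-st(A)\le(1-\sigma+\varepsilon)K.\tag{12}$$

**Production amounts.** With any tail, the setup time of $B_t$ is at most
$$\tau_t=st(v_{t-1},T_t,v_t)+st_{v_th_0}+\omega_1(G).$$
Let $x^t$ spread $\max\{0,\varphi-\tau_t\}$ units equally over $T_t$. This is feasible with every tail, since $\varphi\le K$ and $\varphi\le u|T_t|$.

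The first terms of the $\tau_t$ sum to the setup time of the chain, which is at most $K$. The second terms sum to at most $8K$. Thus
$$(m+2)\,\bar x(S)\ge m\varphi-9K-m\varepsilon K/6\ge(1-\varepsilon/3)m\varphi-9K.\tag{13}$$
By (11) and $\varepsilon\kappa I\ge100$,
$$(m+2)\,\bar x(S)\ge(1-\varepsilon/2)\kappa IK-10K\ge(1-\varepsilon)\kappa IK.$$

**Comparison.** Proposition 4.3 gives a point $(\bar x,\zeta(\mu))\in\mathcal Q^+$. If $(\bar x/\alpha,\zeta(\mu))\in\operatorname{conv}(\mathcal X)$, then Proposition 4.2 and (12) give
$$(1-\varepsilon)\kappa IK/\alpha\le(1-\sigma+\varepsilon)K.$$
This is the claimed bound. Finally, (13), $K\le2\varphi$ and $\varepsilon m\ge50$ give
$$\bar x(S)\ge\varphi\,\frac{(1-\varepsilon/3)m-18}{m+2}\ge(1-\varepsilon)\varphi\ge(1-\varepsilon)ku.\qquad\square$$

The last statement shows that the error is also large in absolute terms. When $u=K$, the relaxation assigns nearly the whole capacity to $S$. Every mixture of feasible schedules with the same setup variables assigns only $O(K/I)$ to $S$.

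**Corollary 4.5.** *Fix $\sigma<1$ and $K/u\ge1$. Consider any instances with these parameters and a common lot-size bound $u$, and let $I\to\infty$.*

(a) *Every formulation of size $2^{o(I)}$ has production factor at least $(1-o(1))\kappa I/(1-\sigma)$, and (RF) has factor $(1+o(1))\kappa I/(1-\sigma)$.*

(b) *(ALL) has this optimal asymptotic factor for all such setup matrices if and only if $K/u$ is an integer or at most two.*

(c) *If $u=K$, then (TF2) has factor $(1+o(1))I/(2(1-\sigma))$. For each fixed $0<\varepsilon<1$, the smallest formulation with factor at most $(1-\varepsilon)I/(2(1-\sigma))$ has size $2^{\Theta(I)}$.*

*Proof.* Apply Proposition 4.4 with arbitrarily small fixed $\varepsilon$, and combine it with Propositions 3.3, 3.4 and 2.3(b). □

The construction also explains the restriction to $\sigma<1$.

**Corollary 4.6.** *Let $q\ge q_0$, $I\ge15q+2$, and $u_i=K$ for all $i$. Let all setup times between items equal $K/(10q)$. Then every formulation of size at most $2^{\nu q}$ has infinite production factor.*

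*Proof.* Use $m=4q$ blocks of one item each. The sequence $A$ has $10q+1$ items, so $st(A)=K$. Every other sequence in the construction has at most $7q+3<10q$ setups. All are therefore feasible, and the vectors $x^t$ can be chosen nonzero. Proposition 4.3 gives a point of $\mathcal Q^+$ with $\bar x(S)>0$, while Proposition 4.2 allows no production on $S$ with the same setup variables. □

## 5. Conclusion

For a common lot-size bound, with $K/u$ and $\sigma<1$ fixed, we have determined the best production factor of subexponential formulations, including its leading constant. A formulation of quadratic size attains it. Without individual lot-size bounds, that formulation is the time-flow formulation of Lee & Lee (2023). Lowering its factor by any fixed percentage requires exponential size, even when the sequencing polytope is known completely.

The factor is a worst case over all valid inequalities, or equivalently over objectives whose setup coefficients may have either sign. It does not predict the gap for a particular cost structure, and it is consistent with the good bounds observed by Lee & Lee. Their larger test instances also have $\sigma>1$.

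Two questions remain open. One is the best factor for a given vector of unequal lot-size bounds. The other is whether a formulation of polynomial size can improve the lower-order terms in Corollary 4.5.

## Appendix A. Proof of Proposition 3.4

Since $k<\gamma<k+1$, both $k/(\gamma(k+1))$ and $1/(k+2)$ are smaller than $1/(\gamma+1)$. Thus $\kappa<1/(\gamma+1)$. For the bound on (ALL), we mix sequences whose runs have average length $\gamma$.

**The setup vector.** Put $\tau=\sigma K/(I-1)$. Let $m$ be the largest integer with $m+\lfloor m\gamma\rfloor+2\le I$, and put $L=\lfloor m\gamma\rfloor$. Then
$$m=\frac{I}{\gamma+1}-O(1),\qquad L+m=I-O(1).$$
Choose distinct items $o,v_0,\dots,v_m,s_1,\dots,s_L$, and let $S=\{s_1,\dots,s_L\}$. For $0<t<m$, write $t\gamma=n_t+f_t$, where $n_t$ is an integer and $0\le f_t<1$.

Form a random sequence $A$ from $(o,v_0,s_1,\dots,s_L,v_m)$ as follows. For each $0<t<m$, insert $v_t$ directly after $s_{n_t+1}$ with probability $f_t$, and directly before it otherwise. Call the items $s_{n_t+1}$ *floating* and the other items of $S$ *fixed*. Since $\gamma>2$, both $s_{n_t}$ and $s_{n_t+2}$ exist and are fixed.

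With $\theta=1/(m+1)$, put
$$(y,z)=\theta\Big(\mathbb E\,\chi^A+\sum_{t=0}^{m-1}\chi^{(v_t,o)}\Big)\in\mathcal Z .$$

**A cut bound.** We claim that
$$\theta\,|T\cap S|\le\gamma\,z(\delta^-(T))\qquad\forall T\subseteq\mathcal I.\tag{A.1}$$
It suffices to find a flow from node $0$, within capacities $z/\theta$, that leaves at least $1/\gamma$ at each item of $S$ and is conserved at the other items.

For $0\le t<m$, send one unit along $(0,v_t)$. This unit is to leave at $s_l$ the length of $(l-1,l]\cap(t\gamma,(t+1)\gamma]$, divided by $\gamma$. Route it as follows.

- For $t=0$, use $(v_0,s_1)$.
- For $t>0$, send $f_t$ along $(v_t,s_{n_t+2})$ and $1-f_t$ along $(v_t,s_{n_t+1})$. These amounts equal the capacities. Leave $(1-f_t)/\gamma$ at $s_{n_t+1}$, and forward the rest along $(s_{n_t+1},s_{n_t+2})$, which has capacity $1-f_t$.
- Continue through the consecutive fixed items on arcs of capacity one, leaving $1/\gamma$ at each.
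- If $t<m-1$, the remainder is $f_{t+1}/\gamma$. Send it to the next floating item on an arc of capacity $f_{t+1}$. If $t=m-1$, leave the remainder at $s_L$.

Different units use different arcs, so (A.1) follows.

**A point of (ALL).** For $t<m$, we have $y_{v_t}=2z_{0v_t}$. By the subtour constraints, each of $o$ and $v_m$ contributes at most $z(\delta^-(T))$ to $y(T)$. Together with (A.1), this gives
$$y(T)\le(\gamma+4)\,z(\delta^-(T)).$$
Put $\xi=2\tau(\gamma+4)/K=o(1)$. The setup term of (3) for $T$ is at most $2\tau y(T)\le\xi Kz(\delta^-(T))$.

Set $x_i=(1-\xi)\theta u$ on $S$, and $x_i=0$ elsewhere. By (A.1), $x(T)\le(1-\xi)Kz(\delta^-(T))$. Hence (3) holds for every $T$, and the case $T=\mathcal I$ is the capacity constraint.

For large $I$ we have $2u+\tau\le K$, so (4) reduces to $x(T)\le u\,y(T)$, which holds. Thus $(x,y,z)$ belongs to (ALL), and
$$x(S)=(1-o(1))\,\theta Km.\tag{A.2}$$

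**Achievable production.** Consider any decomposition of $(y,z)$ into sequences. Those using $(o,v_0)$ have total weight $\theta$. They end at $v_m$, because the only other arc into $0$ in the support starts at $o$.

Assign level $0$ to $v_0$, level $l$ to $s_l$, level $n_t+1$ to $v_t$ for $0<t<m$, and level $L+1$ to $v_m$. A support arc between these items raises the level by at most one, and each fixed item is alone on its level. Every sequence using $(o,v_0)$ therefore visits every fixed item. Since $y_i=\theta$ on $S$, no other sequence visits a fixed item.

A sequence visiting a floating item $s_{n_t+1}$ gives it two distinct neighbors among $s_{n_t}$, $v_t$ and $s_{n_t+2}$. At least one of them is fixed. Hence only the sequences using $(o,v_0)$ meet $S$.

These sequences carry all arcs incident with $S$, whose total $z$-value is $\theta(L+m)$. Their weighted production is consequently at most
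$$\theta\big(K-\tau(L+m)\big)=\theta K(1-\sigma+o(1)).$$
Comparing this with (A.2) proves the proposition. □
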